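# Exact limits of violation-free distributed optimization under coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A violation-free distributed algorithm can be stopped after any number of communication rounds without breaking a coupling constraint. This work determines how good its output can then be. We consider convex problems with exchangeable data, such as an arbitrary problem whose agents are placed on the network at random. First, we prove that no violation-free $T$-round algorithm has a lower expected cost per agent than an isolated group of $\chi_T$ agents that solves its own problem exactly, where $\chi_T$ is the chromatic number of the $2T$-th power of the network. The bound holds for each individual problem, even against algorithms tailored to it, and $\chi_T$ is best possible on every network. For algorithms that split the constraints through auxiliary variables, the exact number is the size of the largest $T$-hop neighborhood, which can be much smaller. Then, we show that one clustering algorithm is at least as good as all violation-free $T$-round algorithms on all such problems. On every network, it uses at most four times the number of rounds that this requires. For strongly convex problems with independent, heterogeneous and time-varying data, we bound the optimal loss from both sides. Finally, the results are applied to safety filters based on control barrier functions.

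## 1. Introduction

Coupling constraints describe what the agents of a network share, such as a power budget or a safety margin. When decisions are applied in real time, these constraints must hold before the optimization has converged. Liu, Tan, Wu, Dimarogonas and Johansson [1] achieved this by splitting each constraint among the agents through auxiliary variables. They used the resulting *violation-free* algorithm in a control barrier function (CBF) based controller [2], restarting it at every sampling instant and stopping it after ten iterations.

In such a use, what matters is the cost at the moment of stopping. A convergence rate bounds this cost for one algorithm and the worst problem in a class. It does not tell the designer how low the cost could be on the problem at hand, whether auxiliary variables restrict what can be achieved, or whether one algorithm is best for all problems. This work answers these three questions for exchangeable agents.

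### 1.1 Related works

Dual decomposition and relaxation methods [3, 4] satisfy coupling constraints only asymptotically. The methods in [5, 6] have feasible iterates and converge to a neighborhood of the optimum. Exact convergence was obtained in [1, 7, 8] when the local problems are feasible for every split of the constraints. For safe control, Yong and Pati [9] bounded the tracking error of a violation-free flow, and Li, De Carli and Dimarogonas [10] handled bounded inputs and unified the existing schemes as constraint allocation methods. All these works analyze particular algorithms.

Known lower bounds concern worst-case problems. Those in [11] apply to first-order methods and do not involve feasibility of the iterates. In distributed computing, [12, 13, 14] bound the approximation ratio of feasible local algorithms for linear programs with nonnegative coefficients. The algorithms in [13, 14] solve subproblems on clusters or balls and combine the solutions, and we use the same device.

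The closest results on average performance come from economics. Ambrus, Gao and Milán [15] studied efficient bilateral risk sharing with local information, and showed that local equal sharing is optimal for exponential utilities and independent Gaussian endowments. Our notion of optimality follows the random-order instance optimality of Afshani, Barbay and Chan [16].

To our knowledge, no earlier result bounds the cost of all violation-free algorithms on a given convex problem, or identifies an algorithm that is optimal problem by problem.

### 1.2 Our contribution

We allow nonlinear convex inequalities, affine equalities and local constraint sets. Let $v_n$ be the expected optimal cost per agent of $n$ agents that must satisfy the constraints among themselves. The following results require no rank, smoothness or Slater condition.

- i) Every violation-free $T$-round algorithm has expected cost per agent at least $v_{\chi_T}$. For algorithms based on auxiliary variables the bound is $v_{\beta_T}$, where $\beta_T$ is the size of the largest $T$-hop neighborhood (Theorem 1).
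- ii) Both numbers are exact on every network (Theorem 2). The two classes of algorithms can differ by almost the entire benefit of coordination (Proposition 1).
- iii) A single algorithm, which does not know the law of the data, is at least as good as every violation-free $T$-round algorithm on every problem. Its number of rounds is within a factor of four of the least possible on every network, and is $O(T)$ on grids and vertex-transitive networks (Theorem 3).

The main idea is that a violation-free algorithm must remain feasible when a few agents' data are copied all over the network. If the copies follow a suitable coloring, no agent can tell this input from a typical one. A small group can therefore simulate the whole network and average the outputs into a solution of its own problem.

For the strongly convex problems of [1], we also treat independent agents with different laws, sparse constraints and time-varying data. There, the optimal loss is governed by the variance of new information divided by the number of agents it has reached (Theorem 4).

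### 1.3 Paper organization and notation

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 proves the main results. Section 5 treats time-varying data, Section 6 gives examples, and Section 7 concludes.

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The set of permutations of $[n]$ is $\mathfrak S_n$. For $u,w\in\mathbb R^{M+Q}$, the relation $u\preceq w$ means $u\le w$ in the first $M$ coordinates and $u=w$ in the last $Q$.

## 2. Problem statement

### 2.1 Basic setup

The private data of an agent form its *type* $\theta=(X_\theta,f_\theta,g_\theta)$. Here $X_\theta$ is a subset of a Euclidean space, $f_\theta:X_\theta\to\mathbb R$ and $g_\theta:X_\theta\to\mathbb R^{M+Q}$. A list of $n$ agents defines the problem

$$
F(\theta_1,\dots,\theta_n)=\min_{x_i\in X_{\theta_i}}\ \sum_{i=1}^n f_{\theta_i}(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n g_{\theta_i}(x_i)\preceq0. \tag{1}
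$$

The network has to solve (1) with $n=N$. The types belong to a set $\Theta$, which we take to be finite to avoid questions of measurability. No bound depends on its size.

**Assumption 1.** For each $\theta\in\Theta$, the set $X_\theta$, the cost $f_\theta$ and the first $M$ components of $g_\theta$ are convex, and the last $Q$ components are affine. Problem (1) has an optimal solution for every list of at most $N$ types.

The feasibility contained in Assumption 1 is necessary for a violation-free algorithm on $\Theta$ to exist. Indeed, averaging a feasible point of $N$ agents of type $\theta$ gives an $x$ with $g_\theta(x)\preceq0$, and then every list is feasible. Feasibility follows from the rank condition of [1]. It also holds for methods that start from a feasible split of the constraints, once each initial share is absorbed into $g_\theta$.

**Assumption 2.** The vector $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$ is random and exchangeable, that is, its law is invariant under permutations.

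This covers independent and identically distributed (i.i.d.) types. It also covers any fixed population of $N$ agents placed on the nodes uniformly at random.

In Remark 1 and Section 5 we use the strongly convex setting of [1]. We call a type *regular* if

- $X_\theta$ is the whole space,
- $f_\theta$ is $\nu$-strongly convex, $\nu>0$, with $\alpha$-Lipschitz gradient, and
- $g_\theta(x)=Ax+b$, where $A$ has full row rank and singular values in $[\underline\sigma,\overline\sigma]$, $\underline\sigma>0$.

### 2.2 Communication network

The agents are the nodes $\mathcal V=[N]$, $N\ge2$, of a known connected undirected graph $\mathcal G$. Let $\delta(i,j)$ be the hop distance and $\mathcal B_i(r)=\{j:\delta(i,j)\le r\}$. Three numbers describe the network at horizon $T$:

- $\beta_T=\max_i|\mathcal B_i(T)|$.
- $\chi_T$ is the least number of colors for which the nodes of every ball $\mathcal B_i(T)$ can be given distinct colors.
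- $R_T$ is the least $r$ such that $|\mathcal B_i(r)|\ge\chi_T$ for all $i$.

Two nodes lie in a common ball of radius $T$ exactly when their distance is at most $2T$. Thus $\chi_T$ is the chromatic number of the graph power $\mathcal G^{2T}$, and greedy coloring gives $\beta_T\le\chi_T\le\beta_{2T}$.

*Example.* On a line graph with $N\ge2T+1$, we have $\beta_T=\chi_T=2T+1$ and $R_T=2T$. On a $d$-dimensional grid of side at least $2T+1$, coloring by coordinates modulo $2T+1$ gives $\chi_T\le(2T+1)^d$ and $R_T\le2dT$. On a vertex-transitive graph, $R_T\le2T$.

### 2.3 Violation-free algorithms

**Definition 1.** A *$T$-round algorithm* is a family of maps $x_i(\boldsymbol\theta)\in X_{\theta_i}$, each depending only on the types in $\mathcal B_i(T)$.

- i) It is *violation-free* if $\sum_i g_{\theta_i}(x_i(\boldsymbol\theta))\preceq0$ for all $\boldsymbol\theta\in\Theta^N$.
- ii) It is *allocation-based* if there are shares $s_i(\boldsymbol\theta)$, each depending only on the types in $\mathcal B_i(T)$, such that $\sum_i s_i=0$ and $g_{\theta_i}(x_i)\preceq s_i$ for all $i$ and all $\boldsymbol\theta\in\Theta^N$.

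Its performance is $J=\frac1N\,\mathbb E\sum_i f_{\theta_i}(x_i(\boldsymbol\theta))$.

Allocation-based algorithms are violation-free. They include the algorithms of [1], whose shares are $-((I-P)y)_i$ for a weight matrix $P$ and auxiliary variables $y$. If $M=0$, every violation-free algorithm is allocation-based, with $s_i=g_{\theta_i}(x_i)$.

Definition 1 limits neither computation nor message size, and the maps may be designed with full knowledge of $\mathcal G$ and of the law of $\boldsymbol\theta$. For i.i.d. types with support $\Theta$, being violation-free is the same as being feasible with probability one.

## 3. Problem decomposition and algorithm

This section describes what is achieved when groups of agents solve (1) separately. The ingredients are standard. That essentially nothing better is possible is shown in Section 4.

### 3.1 Isolated groups

Define

$$
v_n=\frac1n\,\mathbb E\,F(\theta_1,\dots,\theta_n),\qquad n\in[N]. \tag{2}
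$$

Thus $v_1$ is the cost of agents acting alone and $v_N$ is the centralized optimum. For $S\subseteq\mathcal V$, let $x^S$ be an optimal solution of (1) for the agents in $S$, selected by a fixed rule.

**Lemma 1.** Suppose Assumptions 1 and 2 hold. Then

- i) $v_1\ge v_2\ge\dots\ge v_N$;
- ii) if weights $\omega_S\ge0$ are supported on sets of size at least $n$ and $\sum_{S\ni i}\omega_S=1$ for all $i$, then $x_i=\sum_{S\ni i}\omega_Sx_i^S$ is always feasible and has $J\le v_n$.

*Proof.* By convexity,

$$
\sum_i g_{\theta_i}(x_i)\preceq\sum_S\omega_S\sum_{i\in S}g_{\theta_i}(x_i^S)\preceq0 .
$$

Convexity and exchangeability likewise bound the expected total cost by $\sum_S\omega_S|S|\,v_{|S|}$. Apply this to $n+1$ agents, with weight $1/n$ on each subset of size $n$. This gives $(n+1)v_{n+1}\le(n+1)v_n$, which is i). Part ii) follows because $\sum_S\omega_S|S|=N$. ∎

Part i) is the counterpart of the monotonicity of sample average approximations [17].

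### 3.2 Clustering algorithm

**Lemma 2.** For every integer $r\ge0$, there is a partition $\Pi_r$ of $\mathcal V$ in which each cluster contains a ball $\mathcal B_c(r)$ and has a spanning tree of depth at most $2r$ rooted at $c$.

*Proof.* Choose a maximal set of centers at pairwise distances greater than $2r$. Assign each node to its nearest center, breaking ties by the smallest index. By maximality, this center is within distance $2r$. A node of $\mathcal B_c(r)$ is farther than $r$ from every other center, so it is assigned to $c$.

Let $j$ be assigned to $c$, and let $k$ lie on a shortest path from $j$ to $c$. If $k$ preferred another center, then so would $j$, by the triangle inequality. Hence these paths stay in the cluster, and a breadth-first tree has depth at most $2r$. ∎

The partitions depend only on $\mathcal G$ and are computed offline.

---

**Algorithm 1** Violation-free optimization over growing clusters

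1. **input:** the partitions $\Pi_r$
2. **for** $t=0,1,2,\dots$, each agent $i$ **do**
3. &emsp;if $t\ge1$, exchange all known types with the neighbors
4. &emsp;let $S$ be the cluster of $\Pi_{\lfloor t/4\rfloor}$ that contains $i$
5. &emsp;**output** $x_i^S$
6. **end for**

---

The cluster in step 4 has diameter at most $t$, so all its members know its data. By Lemma 1, the output is feasible at every $t$, and

$$
J\le v_n\qquad\text{with}\qquad n=\min_i|\mathcal B_i(\lfloor t/4\rfloor)|. \tag{3}
$$

The algorithm is allocation-based: take for $s_i$ the difference between $g_{\theta_i}(x_i^S)$ and its average over $S$.

**Remark 1.** For regular types, the problem data need not be transmitted. The function $\phi_\theta(s)=\min\{f_\theta(x):g_\theta(x)=s\}$ is smooth and strongly convex, with condition number at most $\kappa=\alpha\overline\sigma^2/(\nu\underline\sigma^2)$. Each cluster of $\Pi_r$ can minimize $\sum_{i\in S}\phi_{\theta_i}(s_i)$ subject to $\sum_{i\in S}s_i\preceq0$ by projected gradient steps, starting from the single-agent optima.

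A projection needs only a cluster average, which takes $4r$ rounds with messages of $M+Q$ scalars. All iterates are feasible. With $n=\min_i|\mathcal B_i(r)|$, the standard linear rate gives $J\le v_n+(1-1/\kappa)^k(v_1-v_n)$ after $k$ steps.

## 4. Performance analysis

### 4.1 Lower bounds for every problem

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $T\ge0$.

- i) Every violation-free $T$-round algorithm satisfies $J\ge v_{\chi_T}$.
- ii) Every allocation-based $T$-round algorithm satisfies $J\ge v_{\beta_T}$.

Colorings of graph powers are a familiar substitute for node identifiers in distributed computing [18]. Here they are used to replicate data. The polynomial identity in part ii) is the one behind Halmos's uniqueness theorem for symmetric unbiased estimators [19].

*Proof.* In each part, we choose an integer $n\le N$ and injective labelings $c_i:\mathcal B_i(T)\to[n]$.

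- For i), let $n=\chi_T$ and let every $c_i$ be the restriction of one coloring $c:\mathcal V\to[n]$.
- For ii), let $n=\beta_T$ and choose the $c_i$ arbitrarily.

Fix $\eta=(\eta_1,\dots,\eta_n)\in\Theta^n$. For a map $\pi:[n]\to[n]$, consider the local input of agent $i$ in which each $j\in\mathcal B_i(T)$ has type $\eta_{\pi(c_i(j))}$. Let $x_i^\pi$, $f_i^\pi$ and $g_i^\pi$ be the output, cost and constraint value of agent $i$ on this input. In part ii), let $s_i^\pi$ be its share.

*Step 1.* We show that

$$
\sum_{\pi\in\mathfrak S_n}\sum_{i\in\mathcal V}g_i^\pi\preceq0. \tag{4}
$$

In part i), the local inputs for a fixed $\pi$ are restrictions of the single vector $(\eta_{\pi(c(j))})_{j\in\mathcal V}\in\Theta^N$. The algorithm is violation-free, so $\sum_i g_i^\pi\preceq0$ for each $\pi$.

In part ii), the local inputs need not be consistent with each other. Let $p$ be a probability vector on $[n]$. Let each node independently draw an index $k$ according to $p$ and take the type $\eta_k$. The shares sum to zero for every outcome. Since each $c_i$ is injective, taking expectations gives

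$$
\sum_{\pi:[n]\to[n]}\ p_{\pi(1)}\cdots p_{\pi(n)}\sum_{i\in\mathcal V}s_i^\pi=0 .
$$

The left side is a homogeneous polynomial in $p$. It vanishes on the simplex, hence on the positive orthant, and hence identically. Its coefficient of $p_1\cdots p_n$ is $\sum_{\pi\in\mathfrak S_n}\sum_i s_i^\pi$, which must be zero. Since $g_i^\pi\preceq s_i^\pi$, (4) follows.

*Step 2.* We construct a feasible point for the $n$ agents $\eta$. The sets

$$
\mathcal D_k=\{(i,\pi)\in\mathcal V\times\mathfrak S_n:\ \pi(c_i(i))=k\},\qquad k\in[n],
$$

partition $\mathcal V\times\mathfrak S_n$, and each has $N(n-1)!$ elements. For $(i,\pi)\in\mathcal D_k$, agent $i$ has type $\eta_k$. The average $\bar x_k$ of $x_i^\pi$ over $\mathcal D_k$ therefore lies in $X_{\eta_k}$. By convexity and (4),

$$
\sum_{k=1}^n g_{\eta_k}(\bar x_k)\preceq\frac1{N(n-1)!}\sum_{\pi\in\mathfrak S_n}\sum_i g_i^\pi\preceq0 .
$$

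Thus $\bar x$ is feasible, and convexity of the costs gives

$$
F(\eta)\le\frac1{N(n-1)!}\sum_{\pi\in\mathfrak S_n}\sum_i f_i^\pi. \tag{5}
$$

*Step 3.* Take $\eta=(\theta_1,\dots,\theta_n)$. For $\pi\in\mathfrak S_n$, the map $\pi\circ c_i$ is injective. By exchangeability, the constructed input of agent $i$ has the same law as its true input. Hence $\sum_i\mathbb Ef_i^\pi=NJ$ for each of the $n!$ permutations. Taking expectations in (5) yields $nv_n\le nJ$. ∎

**Remark 2.** Theorem 1 has a deterministic consequence. For every fixed population and every violation-free $T$-round algorithm, some placement of the agents has cost per agent at least $v_{\chi_T}$, computed under random placement.

The theorem extends to randomized algorithms by conditioning on their random bits. Its proof uses the balls only as information sets. It therefore also applies to directed, delayed or time-varying communication that does not depend on the data, with $\beta_T$ and $\chi_T$ defined from the corresponding sets.

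### 4.2 Exactness on every network

For $1\le m\le N-1$, let $\Theta_m=\{0,1,\dots,m\}$ consist of the scalar types

$$
X_k=\mathbb R,\qquad g_k(x)=x,\qquad f_0(x)=0,\qquad f_k(x)=k(x-1/k)^2\quad(k\ge1),
$$

with the single constraint $\sum_i x_i\le0$. These types satisfy Assumption 1 and the rank and smoothness conditions of [1]. Let $\mathcal P_m$ be the population with one agent of each type $1,\dots,m$ and $N-m$ agents of type $0$.

We have $f_k'(0)=-2$ for all $k\ge1$. By the KKT conditions and strict convexity, any list without type $0$ has the unique optimum $x=0$, and its cost is positive. All costs are nonnegative, so $v_m>0$ when $\mathcal P_m$ is placed at random.

**Theorem 2.** Let $\mathcal G$ be any network, let $T\ge1$, and place $\mathcal P_m$ at random.

- i) For $m=\chi_T-1$, some violation-free $T$-round algorithm has $J=0<v_m$.
- ii) For $m=\beta_T-1$, some allocation-based $T$-round algorithm has $J=0<v_m$.

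Hence neither $\chi_T$ nor $\beta_T$ in Theorem 1 can be lowered on any network.

*Proof.* i) Agent $i$ outputs $-N$ if $\theta_i=0$, or if two nodes of $\mathcal B_i(T)$ have the same nonzero type. Otherwise, it outputs $1/\theta_i$.

If no agent has type $0$, the types color $\mathcal V$ with fewer than $\chi_T$ colors, so some ball contains a repetition. On every input, therefore, at least one agent outputs $-N$. All outputs are at most $1$, so the algorithm is violation-free. In a placement of $\mathcal P_m$, no nonzero type is repeated, and every agent has zero cost.

ii) Choose $u$ with $|\mathcal B_u(T)|=\beta_T$. For $j\ne u$, set $s_j=-N$ if $j\in\mathcal B_u(T)$ and $\theta_j=0$, and set $s_j=1$ otherwise. Set $s_u=-\sum_{j\ne u}s_j$, which depends only on the types in $\mathcal B_u(T)$. Agents of type $0$ output $s_j$, and the others output $\min\{s_j,1/\theta_j\}$.

In a placement of $\mathcal P_m$, the ball $\mathcal B_u(T)$ contains an agent of type $0$. Hence $\theta_u=0$ or $s_u\ge N-(N-2)=2$. Every agent of nonzero type thus has a share of at least $1$ and zero cost. ∎

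The algorithm in part i) is feasible because some agent must notice a repetition, although the others do not know which one. Shares cannot reproduce this in the same number of rounds, and the loss can be large.

**Proposition 1.** Let $\mathcal G$ have diameter at most $2T$. There is a linear problem with $v_1=1-1/N$ and $v_N=0$ on which a violation-free $T$-round algorithm has $J=0$, while every allocation-based $T$-round algorithm has $J\ge1-\beta_T/N$.

*Proof.* There are $M=N$ goods. An agent of type $k\in[N]$ owns $1/N$ of each good, needs one unit of good $k$, and can buy goods at unit price. Thus

$$
X_k=\mathbb R_{\ge0}^N,\qquad f_k(x)=\mathbf 1^Tx,\qquad g_k(x)=\mathbf e_k-\mathbf 1/N-x,
$$

where $\mathbf e_k$ is the $k$-th unit vector. Place one agent of each type at random. A group of $n$ agents must buy $1-n/N$ of each of $n$ goods. Hence $v_n=1-n/N$, and Theorem 1-ii) gives the lower bound.

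Now let an agent output $N\mathbf 1$ if it sees a repeated type, and $0$ otherwise. Any repetition is seen by some agent, whose purchase covers all needs. If there is no repetition, each type occurs once and $x=0$ is feasible. This algorithm is violation-free and has $J=0$. ∎

For example, the undirected binary de Bruijn graph on $N=4^T$ nodes has degree at most $4$ and diameter at most $2T$. There $\beta_T/N\le2(3/4)^T$, so the gap tends to $1$.

### 4.3 Optimality of Algorithm 1

**Definition 2.** A violation-free algorithm on $\Theta$ is *$T$-dominant* if, for every exchangeable law on $\Theta^N$, its value of $J$ is at most that of every violation-free $T$-round algorithm.

The competitor may be chosen separately for each law, and no approximation factor in the cost is allowed.

**Theorem 3.** Let $\mathcal G$ be any network and let $T\ge1$.

- i) For every $\Theta$ satisfying Assumption 1, Algorithm 1 stopped at any $t\ge4R_T$ is $T$-dominant.
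- ii) For $\Theta=\Theta_{\chi_T-1}$, no algorithm with fewer than $R_T$ rounds is $T$-dominant.
- iii) If $\mathcal G$ is vertex-transitive, then for every $\Theta$ satisfying Assumption 1 there is a $T$-dominant algorithm with $4T$ rounds.

*Proof.* i) For $t\ge4R_T$, (3) and Lemma 1-i) give $J\le v_{\chi_T}$. Apply Theorem 1-i).

ii) Let $m=\chi_T-1$, and suppose that a $t$-round algorithm with $t<R_T$ is $T$-dominant. Some node $u$ has $|\mathcal B_u(t)|\le m$.

By Theorem 2-i), the algorithm has zero cost on every placement of $\mathcal P_m$. Choose a placement in which all nodes of $\mathcal B_u(t)$ have nonzero types. Then agent $u$ outputs $1/\theta_u$.

Form a second population by replacing every type $0$ with type $1$. On each of its placements, the unique optimum is $x=0$. The constant output $0$ is a violation-free competitor. A dominant algorithm is feasible and no worse on average, so it must output $0$ on each of these placements. However, making the replacement in the chosen placement does not change the types in $\mathcal B_u(t)$. This is a contradiction.

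iii) All balls of radius $2T$ have size $\beta_{2T}\ge\chi_T$, and each node lies in the balls of exactly $\beta_{2T}$ centers. Use Lemma 1-ii) with weight $1/\beta_{2T}$ for each center. The output takes $4T$ rounds and has $J\le v_{\chi_T}$. ∎

Since Algorithm 1 is allocation-based, the loss in Proposition 1 is always recovered within $4R_T$ rounds. On irregular networks, $R_T$ can be much larger than $T$, and part ii) shows that no algorithm avoids this.

## 5. Extension to heterogeneous and time-varying data

In this section, exchangeability is replaced by independence. The data may evolve while the agents communicate, at one hop per round, and the agents may remember everything they have received. Warm starts are therefore included.

Consider the decision at a fixed instant, on a finite probability space. Let $\mathcal H_{j,a}$ be the $\sigma$-algebra generated by the private data that agent $j$ had $a$ rounds earlier. Thus $\mathcal H_{j,0}\supseteq\mathcal H_{j,1}\supseteq\cdots$, these are trivial for large $a$, and the current type $\theta_j$ is $\mathcal H_{j,0}$-measurable. Agent $i$ knows at most

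$$
\mathcal F_i=\bigvee_{j\in\mathcal V}\mathcal H_{j,\delta(i,j)} .
$$

Let $J^*$ be the infimum of $J$ over $\mathcal F_i$-measurable decisions that are feasible with probability one. As in [1], constraint $l$ involves only a fixed nonempty set of agents $\mathcal V^{[l]}$. We abbreviate $f_j=f_{\theta_j}$ and $g_j=g_{\theta_j}$.

**Assumption 3.** The $\mathcal H_{j,0}$, $j\in\mathcal V$, are independent. The component $g_j^{[l]}$ vanishes for $j\notin\mathcal V^{[l]}$. After these components are deleted, every possible type is regular.

Our benchmark is the problem in which only $\sum_j\mathbb Eg_j(x_j)\preceq0$ is required. It is feasible, strongly convex and linearly constrained, so it has an optimum $x^\circ$ and a multiplier $\lambda^\circ$. Denote its cost per agent by $J^\circ$. Each $x_j^\circ$ minimizes $f_j+\langle\lambda^\circ,g_j\rangle$ and needs no communication. Hence $J^*-J^\circ$ is due entirely to the requirement of being violation-free.

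Let $w_j=g_j(x_j^\circ)$, and let $D>0$ bound all $|w_j^{[l]}-\mathbb Ew_j^{[l]}|$. Define

$$
\Delta_{j,a}^{[l]}=\mathbb E[w_j^{[l]}\mid\mathcal H_{j,a}]-\mathbb E[w_j^{[l]}\mid\mathcal H_{j,a+1}],\qquad n_{j,a}^{[l]}=|\mathcal B_j(a)\cap\mathcal V^{[l]}|,
$$

$$
\Gamma_k^{[l]}=\sum_{j\in\mathcal V^{[l]}}\sum_{a\ge0}\frac{\mathbb E(\Delta_{j,a}^{[l]})^2}{n_{j,ka}^{[l]}},\qquad k=1,2 .
$$

Here $\Delta_{j,a}^{[l]}$ is the information about $w_j^{[l]}$ that appeared $a$ rounds ago, and $n_{j,a}^{[l]}$ is the number of participants it can have reached.

**Theorem 4.** Suppose Assumption 3 holds, and put $L=\overline\sigma^2/\nu$. Let $c_l=1/(3L)$ for equality constraints and $c_l=\min\{1/(3L),\ \lambda^{\circ[l]}/(2D)\}$ for inequality constraints. Then, on every network,

$$
\frac1{2N}\sum_{l}c_l\,\Gamma_2^{[l]}\ \le\ J^*-J^\circ\ \le\ \frac{\alpha}{2\underline\sigma^2N}\sum_l\Gamma_1^{[l]}. \tag{6}
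$$

The upper bound uses a time-varying form of local equal sharing (cf. [15]). The lower bound uses a random multiplier, whose product form keeps it nonnegative.

*Proof.* When $l$ is fixed, we omit it and let $i,j$ range over $\mathcal V^{[l]}$. The variables $\Delta_{j,a}$ are centered and pairwise orthogonal, and $\sum_a\Delta_{j,a}=w_j-\mathbb Ew_j$.

*Upper bound.* For each constraint, define the $\mathcal F_i$-measurable correction

$$
r_i=-\sum_j\sum_{a\ge\delta(i,j)}\frac{\Delta_{j,a}}{n_{j,a}} .
$$

Each pair $(j,a)$ occurs for exactly $n_{j,a}$ agents. Hence $\sum_i(w_i+r_i)=\sum_i\mathbb Ew_i$ and $\sum_i\mathbb Er_i^2=\Gamma_1$.

Collect the corrections of agent $i$ in a vector $r_i$, and set $x_i=x_i^\circ+A_i^\dagger r_i$, where $A_i^\dagger$ is the pseudoinverse. This decision is feasible because $\sum_i\mathbb Ew_i\preceq0$. Restricting $\lambda^\circ$ to the constraints of agent $i$, we have $\nabla f_i(x_i^\circ)=-A_i^T\lambda^\circ$. Smoothness then gives

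$$
f_i(x_i)\le f_i(x_i^\circ)-\langle\lambda^\circ,r_i\rangle+\frac{\alpha}{2\underline\sigma^2}\|r_i\|^2 .
$$

Taking expectations and summing proves the upper bound.

*Lower bound.* For constraints with $c_l=0$, set $\Lambda^{[l]}=\lambda^{\circ[l]}=0$. Now fix a constraint with $c=c_l>0$, and put

$$
\xi_{j,a}=c\sum_{b\ge a}\frac{\Delta_{j,b}}{n_{j,2b}} .
$$

Then $\mathbb E[\xi_{j,0}\mid\mathcal H_{j,a}]=\xi_{j,a}$. The tail sums $\sum_{b\ge a}\Delta_{j,b}$ are bounded by $D$ in absolute value, and $1/n_{j,2b}$ is nonincreasing in $b$. Summation by parts gives

$$
|\xi_{j,a}|\le2cD/n_{j,2a}. \tag{7}
$$

Define

$$
\Lambda=\lambda^\circ+\sum_j\xi_{j,0}\quad\text{(equality)},\qquad
\Lambda=\lambda^\circ\prod_j\Big(1+\frac{\xi_{j,0}}{\lambda^\circ}\Big)\quad\text{(inequality)}.
$$

In the second case, $\Lambda\ge0$ by (7). By independence, $\lambda_i=\mathbb E[\Lambda\mid\mathcal F_i]$ is given by the same formulas with $\xi_{j,\delta(i,j)}$ in place of $\xi_{j,0}$. In both cases,

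$$
\sum_i\mathbb E[(\lambda_i-\lambda^\circ)w_i]=\sum_i\mathbb E[\xi_{i,0}w_i]=c\,\Gamma_2. \tag{8}
$$

Next, we claim that

$$
\mathbb E(\lambda_i-\lambda^\circ)^2\le3\sum_j\mathbb E\,\xi_{j,\delta(i,j)}^2. \tag{9}
$$

For an equality constraint, this holds with the factor $1$. For an inequality constraint, let $z=\sum_j\mathbb E\xi_{j,\delta(i,j)}^2/(\lambda^\circ)^2$. By independence, the left side of (9) is at most $(\lambda^\circ)^2(e^z-1)$.

We have $\mathcal B_j(2\delta(i,j))\supseteq\mathcal B_i(\delta(i,j))$. If $j$ is the $k$-th closest participant to $i$, it follows that $n_{j,2\delta(i,j)}\ge k$. Thus (7) gives $z\le\sum_kk^{-2}\le\pi^2/6$. On this range $e^z-1\le3z$, which proves (9). Summing over $i$ yields

$$
\sum_i\mathbb E(\lambda_i-\lambda^\circ)^2\le3c^2\sum_{j,a}\frac{n_{j,a}\,\mathbb E\Delta_{j,a}^2}{n_{j,2a}^2}\le3c^2\,\Gamma_2. \tag{10}
$$

Finally, collect all constraints in the vectors $\Lambda$ and $\lambda_i$. The dual function $q_i(\lambda)=\min_x\{f_i(x)+\langle\lambda,g_i(x)\rangle\}$ depends only on the multipliers of the constraints of agent $i$. It has an $L$-Lipschitz gradient, $\nabla q_i(\lambda^\circ)=w_i$, and $\sum_i\mathbb Eq_i(\lambda^\circ)=NJ^\circ$.

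For any admissible decision, $\langle\Lambda,\sum_i g_i(x_i)\rangle\le0$ and $g_i(x_i)$ is $\mathcal F_i$-measurable. With (8) and (10), this gives

$$
\begin{aligned}
NJ&\ge\sum_i\mathbb E\big[f_i(x_i)+\langle\lambda_i,g_i(x_i)\rangle\big]\ \ge\ \sum_i\mathbb E\,q_i(\lambda_i)\\
&\ge NJ^\circ+\sum_l\Big(c_l-\frac{3L}2c_l^2\Big)\Gamma_2^{[l]} .
\end{aligned}
$$

Since $c_l\le1/(3L)$, the lower bound follows. ∎

**Remark 3.** Suppose that the inequality multipliers are bounded away from zero. The two sides of (6) then differ only by constants and by a doubling of the communication rate. If also $n_{j,2a}^{[l]}=O(n_{j,a}^{[l]})$, they have the same order.

The upper-bound construction with all distances set to zero shows that the centralized optimum exceeds $J^\circ$ by at most $\alpha(M+Q)D^2/(2\underline\sigma^2N)$.

## 6. Application examples

In this section, we evaluate the bounds for a CBF safety filter and compare them with the algorithm of [1].

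### 6.1 Problem setup

For the dynamics $\dot z_i=x_i$ and the safe set $\sum_i h_i(z_i)\ge0$, the filter solves

$$
\min_x\ \sum_i\tfrac12\|x_i-x_{\mathrm{nom},i}\|^2\quad\text{s.t.}\quad\sum_i(a_i^Tx_i+b_i)\le0,
$$

where $a_i=-\nabla h_i(z_i)$ and $b_i=-h_i(z_i)$. Let the data be i.i.d. and finitely supported, with $a_i\ne0$. Put $e_i=a_i^Tx_{\mathrm{nom},i}+b_i$ and $m_i=\|a_i\|^2$. With bars denoting averages over $n$ agents, projection onto a half-space gives

$$
v_n=\mathbb E\,\frac{(\bar e)_+^2}{2\bar m},\qquad v_\infty:=\lim_n v_n=\frac{(\mathbb Ee)_+^2}{2\,\mathbb Em}.
$$

### 6.2 Performance with a fixed number of rounds

Suppose that $\mathbb Ee>0$, so the filter is active on average. Put $\lambda^\circ=\mathbb Ee/\mathbb Em$ and $w=e-\lambda^\circ m$, and assume $\operatorname{Var}w>0$. We have

$$
\frac{\bar e^2}{2\bar m}=\frac{\bar w^2}{2\bar m}+\lambda^\circ\bar w+\frac{(\lambda^\circ)^2\bar m}2 .
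$$

The event $\bar e<0$ has exponentially small probability, and $n\bar w^2$ is uniformly integrable. Hence

$$
v_n-v_\infty=(1+o(1))\,\frac Cn,\qquad C=\frac{\operatorname{Var}w}{2\,\mathbb Em}.
$$

Take a line graph with $N\ge2T+1$ and $N$ divisible by $T+1$. Theorem 1 and a partition into blocks of $T+1$ nodes place the best possible $J$ between $v_{2T+1}$ and $v_{T+1}$. The least excess $J-v_\infty$ of any violation-free filter is therefore asymptotically between $C/(2T)$ and $C/T$. On a $d$-dimensional grid of side at least $2T+1$, Theorem 1 and (3) show that it has exact order $T^{-d}$.

If instead $\mathbb Ee<0<\max e$, then $\log(1/v_n)$ has order $n$. This follows from Hoeffding's inequality and from the event that all $e_i$ are maximal. The least cost on the grid then decays exponentially in $T^d$. Algorithm 1 attains both behaviors without knowing which applies.

### 6.3 Performance with time-varying data

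Return to the active case. Let each agent independently redraw its data with probability $1/\tau$ per round, where $2\le\tau\le N$. Suppose the process started $H\ge\tau$ rounds ago. With $\rho=1-1/\tau$,

$$
\mathbb E\Delta_{j,a}^2=\rho^{2a}(1-\rho^2)\operatorname{Var}w\quad(a<H),\qquad\mathbb E\Delta_{j,H}^2=\rho^{2H}\operatorname{Var}w .
$$

The ball size $n_{j,a}$ has order $\min\{a+1,N\}$ on a line and $\min\{(a+1)^2,N\}$ on a square grid. By Theorem 4, $J^*-J^\circ$ has exact order $(\log\tau)/\tau$ on the line and $1/\tau$ on the grid. No warm start or prediction can improve these orders.

### 6.4 Comparison with gradient updates of the auxiliary variables

Let $f_i(x)=x^2/2$ and impose $\sum_i(x_i+b_i)=0$, where the $b_i$ are i.i.d. uniform on $\{-1,1\}$. Then $v_n=1/(2n)$. On a ring with $N>4t$, Algorithm 1 has $J=O(1/t)$ after $t$ rounds.

The reformulation in [1] minimizes $\frac12\|b+Wy\|^2$ with $W=I-P$. Take the Metropolis weights $1/3$. Consider any method that starts from $y=0$ and forms its iterates as fixed linear combinations of earlier gradients, as the accelerated method of [1] does. After $t$ gradients, it outputs $x=-p(W^2)b$ for a polynomial $p$ with $\deg p\le t$ and $p(0)=1$. Diagonalizing $W$ and substituting $u=\sin^4(\omega/2)$ gives, for $N>4t$,

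$$
J=\frac1{2\pi}\int_0^\pi p\big(\tfrac{16}9\sin^4\tfrac\omega2\big)^2\,d\omega\ \ge\ \frac1{4\pi}\int_0^1p\big(\tfrac{16}9u\big)^2u^{-3/4}\,du .
$$

The Jacobi polynomials $P_k^{(0,-3/4)}(2u-1)$ are orthogonal for the weight $u^{-3/4}$. They have squared norm $1/(2k+1/4)$ and absolute value $\binom{k-3/4}{k}=O((k+1)^{-3/4})$ at $u=0$ [20, Ch. IV]. Expanding in this basis and applying the Cauchy–Schwarz inequality yields

$$
1=p(0)^2\le4\pi J\sum_{k=0}^t\big(2k+\tfrac14\big)\binom{k-3/4}{k}^2=J\cdot O(\sqrt t).
$$

To reach $J\le\varepsilon$ on a large ring, these methods need $\Omega(\varepsilon^{-2})$ rounds. The optimal number has order $\varepsilon^{-1}$.

## 7. Conclusion

This work determined the limits of violation-free optimization for exchangeable convex agents. In $T$ rounds, a network cannot outperform an isolated group of $\chi_T$ agents, or of $\beta_T$ agents if it relies on auxiliary variables. Both numbers are exact on every network, and clustering matches all $T$-round algorithms within four times the necessary number of rounds. For regular problems, two-sided bounds were also obtained for independent time-varying data.

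The exact dominance in Theorem 3 uses long messages, and Remark 1 recovers it only approximately with short ones. The algorithm in Theorem 4 uses the laws of the data, and the independence assumed there excludes the correlations created by closed-loop interaction. Removing these restrictions remains open.
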